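# How Rarely Can a Least Squares Monitor Synchronize? Tight Bounds for Infinite Windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A least squares monitor keeps an estimate within distance $\epsilon$ of the regression model of all data held by $k$ nodes, whatever the data may be. Gabel, Keren and Schuster introduced such a monitor, DILSQ, and argued that over an infinite window its synchronizations become exponentially rare. We determine how rare they can be when the true model is fixed, the noise is a martingale difference sequence of bounded variance, and the features are arbitrary but independent of the noise.

Consider $N$ observations with bounded features in $m\ge2$ dimensions and $k\ge2$ nodes, with all parameters except $N$ fixed. The optimal worst-case expected number of synchronizations is

$$\big(2(m-1)+o(1)\big)\frac{\ln N}{\ln\ln N}.$$

The upper bound comes from a new convex local constraint. It replaces the infinite window constraint of DILSQ, which we show does not bound the error. The lower bound uses Gaussian noise. It holds for every deterministic protocol, and up to a constant factor for randomized ones. We also give a non-asymptotic bound on messages. It is optimal for deterministic monitors up to an absolute constant, provided $\epsilon$ is at most a small multiple of $\sqrt k$ times the initial standard error.

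**Keywords:** least squares; distributed monitoring; safe zones; lower bounds

## 1. INTRODUCTION

When observations arrive at many nodes, keeping their joint regression model up to date requires communication. Gabel, Keren and Schuster [5] proposed to spend it only when needed. In their algorithm, DILSQ, each node tests a convex constraint on its own data, and the nodes synchronize when a test fails. The tests are meant to guarantee that the last computed coefficients stay within $\epsilon$ of the current ones.

The most favorable case for this approach is an infinite window with a fixed true model. No observation is discarded, and the fitted model settles down. Section 4.3 of [5] argues informally that the accumulated data roughly doubles between synchronizations, which suggests about $\log_2N$ of them for $N$ observations. The same paper states that a stable global model needs no communication.

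This leaves a basic question open. Can a monitor eventually fall silent, is doubling the best possible, or does the truth lie in between? We show that it lies in between, and we find the leading constant.

### Our Contribution

Our monitors are correct on every input. We measure their expected cost when the true model is fixed, the noise is a martingale difference sequence with variance at most $\sigma^2$, and the features are fixed in advance but unknown to the monitor.

- **The exact rate.** Fix $m,k\ge2$, $\epsilon$, $\sigma$ and the initial features. For features of norm at most one, a convex safe zone achieves $(2(m-1)+o(1))\ln N/\ln\ln N$ synchronizations (Theorem 1). No deterministic protocol communicates in asymptotically fewer time steps (Theorem 3). Randomization, or advance knowledge of the features, saves at most a constant factor.

- **A tight message bound.** Let $A_n$ be the Gram matrix at time $n$. Let $\rho$ bound $\sigma^2\operatorname{tr}(A_0^{-1})/\epsilon^2$, and let $D\ge1$ bound $\ln(\det A_N/\det A_0)$. For $m,k\ge2$ and $k\rho\ge300$, the optimal number of messages for deterministic monitors that know these bounds is
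$$\Theta\!\left(k^2\rho+\frac{kD}{\ln(2+D/(k\rho))}\right),$$
with absolute constants (Theorems 2 and 4).

- **Stability does not give silence.** For small $\rho$, the model on our hard streams is likely to stay within $\epsilon$ of its initial value throughout. The communication is spent only on verifying this (Corollary 1).

Here is the intuition for the constant. Suppose one coefficient remains weakly observed, while the weight of another grows by a factor $g$ between synchronizations. Silent nodes can then come to disagree by about $\sqrt g$ in their responses. Over a stream with $R$ such periods, they can also disagree by about $\sqrt{g/R}$ in their features. The weak coefficient moves by the product of the two, so $g\approx\sqrt R$ is the critical growth. There are $m-1$ weights that can each grow to about $N$, and solving $g^R=N^{m-1}$ gives the rate.

## 2. RELATED WORK

The communication needed to solve a distributed regression problem once is studied in [7, 17]. Ghashami, Phillips and Li [8] continuously track a Gram matrix with additive error. Yilmaz, Moustakides and Wang [20] study sequential decentralized estimation with a mean squared error target. These works do not guarantee a Euclidean error bound on the current coefficients at all times.

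In linear bandits, models are commonly recomputed when the determinant of the Gram matrix grows by a constant factor [1], and related triggers are used in distributed settings [18]. The rule of [1] makes $O(m\ln N)$ updates. Ruan, Yang and Zhou [14] prove a lower bound on policy switches with a shape similar to our rate. Their obstacle is regret, and it is present for a single learner. Ours arises because the data is distributed.

### 2.1 Distributed Monitoring

Geometric monitoring [16] reduces a global condition to local ones. The closest work to ours is its application to least squares in [5]. Later work composes safe zones [6], monitors several functions together [12], and reduces message size [2]. To our knowledge, no matching bounds were known for least squares over an infinite window with a fixed model. Communication bounds for simpler functions appear in [4, 19] for worst-case streams and in [13] for random ones.

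We borrow several tools. Our counting rule follows Cormode, Muthukrishnan and Yi [4] and functional geometric monitoring [15]. The log-determinant estimate is standard; see Lai and Wei [11]. We also use the summation behind the Hájek–Rényi inequality [9], and the cut-and-paste property of protocols [10]. It is classical that a pooled estimate can lie far from the estimates being pooled [3], and Figure 2 of [5] shows a related effect.

## 3. PROBLEM DEFINITION

Observations are pairs $(x_i,y_i)\in\mathbb R^m\times\mathbb R$. Finitely many initial observations, indexed by $i\le0$, are known to everyone. Define

$$A_n=\sum_{i\le n}x_ix_i^T,\qquad P_n=A_n^{-1},\qquad \beta_n=P_n\sum_{i\le n}x_iy_i,$$

where $A_0\succ0$. We call $\beta_n$ the *global model*. Vector norms are Euclidean, and $\|v\|_B^2=v^TBv$.

### 3.1 Monitors and Their Cost

At step $n\ge1$, observation $n$ arrives at one of $k$ nodes. The nodes and a coordinator may then exchange point-to-point messages. A *monitor* is a measurable deterministic protocol such that, on every input, the coordinator ends each step with an estimate within $\epsilon$ of $\beta_n$. A *randomized monitor with error $f$* meets this requirement with probability at least $1-f$, for each fixed input and step.

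A step is *active* if any message is sent in it. Our lower bounds allow messages of any size and give all parties a common clock. Our algorithms send $O(m^2)$ numbers per message and keep the estimate at every node.

A *design* is a fixed sequence of features together with their assignment to nodes. We measure expected cost on *fixed-model streams*, in which

$$y_i=x_i^T\beta^*+\xi_i,\qquad \mathbb E[\xi_i\mid \xi_l,\ l<i]=0,\qquad \mathbb E\xi_i^2\le\sigma^2. \tag{1}$$

The monitor knows neither $\beta^*$ nor the design. Random features that are independent of the noise are covered by conditioning on them.

A design of length $N$ is *bounded* if $\|x_i\|\le1$ for $1\le i\le N$. It is a *$(\rho,D)$-design* if

$$\frac{\sigma^2\operatorname{tr}P_0}{\epsilon^2}\le\rho,\qquad \ln\frac{\det A_N}{\det A_0}\le D.$$

## 4. MONITORING INFINITE WINDOWS WITH CONVEX CONSTRAINTS

We first explain why a new constraint is needed. The infinite window constraint of [5, Eq. (8)] is

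$$\|\hat A_0^{-1}\delta^j\|+\|\hat A_0^{-1}\hat c_0\|\le\epsilon.$$

Here $\hat A_0$ and $\hat c_0$ are the node averages of $\sum xx^T$ and $\sum xy$ at the last synchronization, and $\delta^j$ is the subsequent change in $\sum xy$ at node $j$. Its derivation uses $\|(A+B)^{-1}u\|\le\|A^{-1}u\|$ for positive definite $A,B$, which is false in general.

The constraint itself fails too. Let $\hat A_0=\operatorname{diag}(1,T^2)$ and $\hat c_0=0$, and give every node the observations $((1,T)^T,0)$ and $((0,T)^T,\epsilon T)$. Then $\hat A_0^{-1}\delta^j=(0,\epsilon)^T$, so every node passes. Yet the model moves from zero to

$$\begin{pmatrix}2&T\\T&3T^2\end{pmatrix}^{-1}\begin{pmatrix}0\\\epsilon T^2\end{pmatrix}=\frac\epsilon5\begin{pmatrix}-T\\2\end{pmatrix},$$

which is arbitrarily large.

This example does not affect the sliding window constraint of [5], which can also be used on infinite windows. However, that constraint is violated whenever the Gram matrix more than doubles in some direction. It therefore synchronizes $\Omega(\ln N)$ times on every stream of unit-norm features.

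### 4.1 Notation

Time $0$ counts as a synchronization, or *sync*. A *round* runs from one sync to the next. In the round starting at time $s$, node $j$ maintains

$$\Delta^j=\sum x_ix_i^T,\qquad r^j=\sum x_i(y_i-x_i^T\beta_s)=\delta^j-\Delta^j\beta_s,$$

summing over its observations since $s$. At each sync, the coordinator chooses a parameter $h>0$.

### 4.2 A Convex Safe Zone

Define the *load* of node $j$ by

$$\varphi_j=\frac{k}{\epsilon^2}\|P_sr^j\|^2+\frac{h}{\epsilon^2}\operatorname{tr}(P_s\Delta^jP_s)+\frac1h\,(r^j)^T\Big(\frac{A_s}{k}+\Delta^j\Big)^{-1}r^j. \tag{2}$$

**Lemma 1.** *The load is convex in $(\Delta^j,\delta^j)$ on $\Delta^j\succeq0$. For any data and any $h>0$, if $\sum_j\varphi_j\le1$ at time $n$, then $\|\beta_n-\beta_s\|\le\epsilon$.*

**Proof.** For $B\succ0$,

$$r^TB^{-1}r=\max_v\,(2v^Tr-v^TBv). \tag{3}$$

Thus the last term of (2) is a maximum of affine functions. The first term is a convex quadratic and the second is linear, so the load is convex.

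Put $\Delta=\sum_j\Delta^j$, $r=\sum_jr^j$ and $v=\beta_n-\beta_s$. The normal equations give $(A_s+\Delta)v=r$, and hence

$$v=P_sr-P_s\Delta v.$$

Let $U_1,U_2,U_3$ be the sums over $j$ of the three terms in (2). By Cauchy–Schwarz, $\|P_sr\|\le\epsilon\sqrt{U_1}$. A maximum of a sum is at most the sum of the maxima, so (3) gives

$$v^T\Delta v\le r^T(A_s+\Delta)^{-1}r\le hU_3.$$

Therefore $\|P_s\Delta v\|^2\le\operatorname{tr}(P_s\Delta P_s)\,v^T\Delta v\le\epsilon^2U_2U_3$. Finally,

$$\frac{\|v\|}{\epsilon}\le\sqrt{U_1}+\sqrt{U_2U_3}\le\frac{1+U_1}{2}+\frac{U_2+U_3}{2}\le1.\qquad\square$$

The load does not charge for the relative growth of the Gram matrix as such. Its middle term charges $\|P_sx\|^2$ per observation, which is small for features in directions that are already well observed.

### 4.3 Two Synchronization Rules

The *eager rule* uses the convex safe zone $\{\varphi_j\le1/k\}$ and, like DILSQ, syncs on every violation. The *counting rule* waits until the total load is substantial.

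**Algorithm 1: node $j$ receives $(x,y)$.**

1. Add $xx^T$ to $\Delta^j$, add $x(y-x^T\beta_s)$ to $r^j$, and compute $\varphi_j$.
2. Under the eager rule, request a sync if $\varphi_j>1/k$.
3. Under the counting rule, if $\lfloor2k\varphi_j\rfloor$ exceeds the counter $C_j$, set $C_j$ to this value and report it.

**Algorithm 2: coordinator, on a request or when $\sum_jC_j\ge k$.**

1. Collect $\Delta^j$, $r^j$ and the observation count from every node.
2. Compute $A_n$ and $\beta_n$, choose $h$, and distribute all three.
3. The nodes reset $\Delta^j$, $r^j$ and $C_j$ to zero.

Both rules are correct by Lemma 1. For the counting rule, as long as there is no sync we have $\sum_j\varphi_j\le\sum_j(C_j+1)/(2k)\le1$.

Under the eager rule, the only active steps are syncs. Under the counting rule, a round costs at most $4k$ messages: $k$ counter reports and $3k$ for the sync. Under either rule, each completed round satisfies

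$$\sum_j\max_{\text{round}}\varphi_j\ge\theta, \tag{4}$$

with $\theta=1/k$ for the eager rule and $\theta=1/2$ for the counting rule.

### 4.4 The Number of Synchronizations

We set $h=k\sigma^2d^2e^d$ for a parameter $d\ge1$. Informally, this lets the determinant grow by a factor $e^d$ per round. The following estimate is proved in Appendix A.

**Lemma 2.** *Consider a fixed-model stream and a range of times $[t_0,t_1]$ determined by its design. Suppose that every sync in this range uses the same fixed $d$. Put*

$$D'=\ln\frac{\det A_{t_1}}{\det A_{t_0}},\qquad \rho'=\frac{\sigma^2\operatorname{tr}P_{t_0}}{\epsilon^2}.$$

*The expected number of syncs in the range is at most*

$$\Big(1+\frac{264}{\theta d}\Big)\Big(1+\frac{D'}d+k\rho'd^3e^{2d}\Big).$$

**Theorem 1.** *Fix $m\ge2$, $k$, $\epsilon$, $\sigma$ and $A_0$. The eager rule can be tuned, without knowledge of $N$, so that on every fixed-model stream with a bounded design its expected number of syncs up to time $N$ is at most*

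$$\big(2(m-1)+o(1)\big)\frac{\ln N}{\ln\ln N}.$$

*The $o(1)$ term is uniform over these streams.*

**Proof.** Let $\Lambda=\Lambda(n)$ be the least power of two with $\Lambda\ge4$ and $e^\Lambda\ge n$. Call time $n$ *weak* if $\operatorname{tr}P_n>e^{-\sqrt\Lambda}$, and *strong* otherwise. A sync at time $n$ uses

$$d=\begin{cases}\max\{1,\ \tfrac12\ln\Lambda-3\ln\ln\Lambda\}&\text{if $n$ is weak},\\ \max\{1,\ \sqrt\Lambda/3\}&\text{if $n$ is strong}.\end{cases}$$

Since $\operatorname{tr}P_n$ is nonincreasing, the times with a given $\Lambda$ form a weak range followed by a strong range, either of which may be empty. These ranges depend only on the design. Each has $D'=O(\Lambda)$, because $\|A_n\|\le\|A_0\|+n$.

By Lemma 2, a strong range costs $O(\sqrt\Lambda)$. A weak range costs at most

$$\Big(1+\frac{264k}{d}\Big)\frac{D'}d+O\Big(\frac{\Lambda}{\ln^3\Lambda}\Big).$$

Summed over the powers of two $\Lambda\le\Lambda(N)=O(\ln N)$, the two $O$-terms contribute $o(\ln N/\ln\ln N)$. So do all ranges with $\Lambda\le\ln N/(\ln\ln N)^2$.

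The remaining weak ranges have $d=(\frac12+o(1))\ln\ln N$. Their values of $D'$ add up to at most $\ln(\det A_n/\det A_0)$, where $n\le N$ is the last weak time. At that time,

$$\lambda_{\min}(A_n)\le \frac m{\operatorname{tr}P_n}\le me^{\sqrt{\Lambda(N)}},$$

and the other $m-1$ eigenvalues are at most $\|A_0\|+N$. The sum is therefore at most $(m-1)\ln N+O(\sqrt{\ln N})$. Dividing by $d$ proves the theorem. $\square$

**Theorem 2.** *Given $\sigma$, $\rho$ and $D$, use the counting rule with $d=\max\{1,\frac13\ln(D/(k\rho))\}$. On every fixed-model stream with a $(\rho,D)$-design, the expected number of messages is*

$$O\!\left(k+k^2\rho+\frac{kD}{\ln(2+D/(k\rho))}\right),$$

*with an absolute constant.*

**Proof.** Apply Lemma 2 to $[0,N]$ with $\theta=1/2$. If $D\le e^3k\rho$, then $d=1$ and the expected number of syncs is $O(1+k\rho)$. Otherwise,

$$k\rho d^3e^{2d}=Dd^3e^{-d}=O(D/d),\qquad d\ge\tfrac16\ln\big(2+D/(k\rho)\big).$$

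Multiply by $4k$ messages per round. $\square$

### 4.5 Regularization

For ridge regression with penalty $\|\Gamma\beta\|^2$, add $\Gamma^T\Gamma$ to every $A_n$. Lemma 1 is unchanged. The estimation error now satisfies

$$A_n(\beta_n-\beta^*)=\sum_{i\le n}x_i\xi_i-\Gamma^T\Gamma\beta^*.$$

The second moment matrix of this vector is at most $\max\{\sigma^2,\|\Gamma\beta^*\|^2\}A_n$. This replaces (8) in Appendix A, and the rest of that proof is the same. Theorems 1 and 2 thus hold for ridge regression whenever $\sigma$ also bounds $\|\Gamma\beta^*\|$.

## 5. LOWER BOUNDS

Throughout this section $m,k\ge2$ and the noise is i.i.d. $N(0,\sigma^2)$. In the main construction all nodes receive identical features. The difficulty is that they cannot confirm this without communicating.

### 5.1 The Hard Streams

Choose an orthonormal basis $\mathbf e_1,\dots,\mathbf e_m$ in which $A_0$ is diagonal, and put $b_0=(A_0)_{11}$. Fix an integer $R$ and a number $0<g\le R$.

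The stream has $R$ *phases*. Each phase uses one coordinate $u\ge2$, and its features lie in the span of $\mathbf e_1$ and $\mathbf e_u$. The block of the Gram matrix $A$ on coordinates $2,\dots,m$ therefore stays diagonal. In terms of the Schur complement $b=A_{11}-\sum_{u\ge2}A_{1u}^2/A_{uu}$,

$$\det A=b\prod_{u\ge2}A_{uu},\qquad \mathbf e_1^TA^{-1}=\frac1b\Big(1,-\frac{A_{12}}{A_{22}},\dots,-\frac{A_{1m}}{A_{mm}}\Big). \tag{5}$$

At the start of a phase, set

$$a=A_{uu},\qquad \bar z=\frac{A_{1u}}a,\qquad w=\frac{ga}k,\qquad \zeta=\sqrt{\frac{b_0}{aR}}.$$

Node $j$ has a *tilt* $\alpha_j\in[-1,1]$. It receives $\lceil2w\rceil$ observations, each with feature

$$v\,(z_j\mathbf e_1+\mathbf e_u),\qquad z_j=\bar z+\alpha_j\zeta,\qquad v=\sqrt{w/\lceil2w\rceil}.$$

The nodes take turns in a fixed order. The phase multiplies $A_{uu}$ by $1+g$, so the arrival schedule does not depend on the tilts.

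Let $Y_j=(v/w)\sum y_i$, summing over the responses of node $j$ in the phase. We always take $\beta^*_1=0$. Given $\beta^*$, the $Y_j$ are then independent $N(\beta_u^*,\sigma^2/w)$ variables.

A phase is *aligned* if all its tilts are equal. We measure cost on aligned streams. Other phases serve as alternatives on which the monitor must also be correct.

**Lemma 3.** *Suppose all earlier phases are aligned, and let $\bar\alpha$ be the mean tilt in the current phase. At its end, the first coefficient of the global model is*

$$F+\frac{w\zeta}{b'}\sum_j\Big(\alpha_j-\frac g{1+g}\bar\alpha\Big)Y_j, \tag{6}$$

*where $F$ and $b'$ do not depend on the responses in the phase, and $0<b'\le3b_0$. If all $R$ phases are aligned, the log-determinant grows by at most $\ln2+R\ln(1+g)$ in total.*

**Proof.** After the phase, $A_{1u}/A_{uu}$ equals $\bar z+\zeta\bar\alpha g/(1+g)$. Node $j$ adds $wY_j(z_j\mathbf e_1+\mathbf e_u)$ to $\sum xy$. Hence (6) follows from (5), with $b'$ the new Schur complement. Expanding its definition gives

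$$b'-b=w\zeta^2\sum_j\alpha_j^2-\frac{(kw\zeta\bar\alpha)^2}{a+kw}. \tag{7}$$

In an aligned phase with tilt $\alpha$, this equals $\alpha^2\zeta^2a\,g/(1+g)\le b_0/R$. Thus $b\le2b_0$ along aligned streams, and (5) gives the determinant bound. For arbitrary tilts, (7) is at most $kw\zeta^2=gb_0/R\le b_0$. $\square$

Now fix the history before a phase, and the monitor's coins if it has any. A node is *involved* in the phase if it sends or receives a message. An input to a node is *silent* if, on that input, the node sends nothing during the phase provided it receives nothing. An uninvolved node must have a silent input.

**Lemma 4.** *Replacing the inputs of some uninvolved nodes by silent inputs does not change the coordinator's estimate at the end of the phase.*

**Proof.** Use induction over the execution. As long as the modified nodes send nothing, all other parties act as before, and so send nothing to them. As long as the modified nodes receive nothing, they send nothing. $\square$

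### 5.2 Active Steps

**Theorem 3.** *Fix $m,k\ge2$, $\epsilon,\sigma>0$, the initial features, and $0\le f<1/2$. For every large $N$ and every randomized monitor with error $f$, there are a bounded design of length $N$ and a vector $\beta^*$ for which, under Gaussian noise, the expected number of active steps is at least*

$$\big(1-(2f)^{1/3}-o(1)\big)\,2(m-1)\frac{\ln N}{\ln\ln N}.$$

*For $f=0$, and so for deterministic monitors, this matches Theorem 1.*

**Proof.** Take $g=\sqrt{\ln N}$. Give each coordinate $u\ge2$ exactly $\lfloor\ln(N/\ln N)/\ln(1+g)\rfloor$ phases. Then

$$R=\big(2(m-1)+o(1)\big)\frac{\ln N}{\ln\ln N},\qquad g\le R,\qquad \frac g{\sqrt R}\to\infty.$$

The number of observations is at most $2\operatorname{tr}(A_0)N/\ln N+kR\le N$, and we pad the design with zero features. Each $|z_j|$ is at most the sum of $\zeta$ over the phases of its coordinate. This is a geometric sum of size $O(R^{-1/2})$. Since $v^2\le1/2$, the design is bounded for large $N$, whatever the tilts.

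Draw the common tilt of each phase independently and uniformly from $[-1,1]$. Independently draw $\beta_u^*\sim N(0,\sigma^2/(A_0)_{uu})$ for $u\ge2$. Given the history before a phase, its coefficient $\beta_u^*$ is Gaussian with variance

$$\frac{\sigma^2}{a+(A_0)_{uu}}\ge\frac{\sigma^2}{2a}.$$

Fix the history and the coins. Let $\pi$ be the conditional probability that the phase has no messages.

*Three continuations.* Draw three versions of the phase from its conditional distribution. The first has tilt $\alpha$. The second and third share an independent tilt $\alpha'$. Each version uses its own independent draw of $\beta_u^*$ and of the noise. By Jensen's inequality over $\alpha'$, all three have no messages with probability at least $\pi^3$.

Form two hybrids. In both, nodes $2,\dots,k$ receive their inputs from the first version. Node 1 receives its input from the second version in one hybrid, and from the third in the other. If all three versions have no messages, Lemma 4 shows that the coordinator gives the same estimate on both hybrids.

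*The hybrids have distant models.* The hybrids have the same features. By (6), their first coefficients differ by $w\zeta\,|S|\,|V|/b'$, where

$$S=\alpha'-\frac g{1+g}\cdot\frac{\alpha'+(k-1)\alpha}{k}$$

and $V$ is the difference between their values of $Y_1$.

The coefficient of $\alpha'$ in $S$ is at least $1/2$, so $\Pr(|S|\le\eta)\le2\eta$ for every $\eta>0$. The variable $V$ is centered Gaussian with variance at least $\sigma^2/a$, so $\Pr(|V|\le\eta\sigma/\sqrt a)\le\eta$. Outside these two events, the coefficients differ by at least

$$\frac{w\zeta\eta^2\sigma}{3b_0\sqrt a}=\frac{\eta^2\sigma g}{3k\sqrt{b_0R}}.$$

Choose $\eta^2=7\epsilon k\sqrt{b_0R}/(\sigma g)$, which tends to zero. The difference then exceeds $2\epsilon$, so a common estimate is wrong on at least one hybrid.

*Averaging.* Each hybrid, together with its history, is independent of the coins. The monitor therefore errs on it with probability at most $f$. Averaging over histories and coins gives $\mathbb E\pi^3\le3\eta+2f$, and so

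$$\mathbb E\pi\le(3\eta+2f)^{1/3}.$$

The expected number of phases without messages is at most $(3\eta+2f)^{1/3}R$. This remains true for some fixed choice of the tilts and of $\beta^*$. Every other phase contains an active step. $\square$

**Corollary 1.** *In the setting of Theorem 3, let $\rho=\sigma^2\operatorname{tr}P_0/\epsilon^2$. For every deterministic monitor, there is a Gaussian fixed-model stream with a bounded design on which both of the following hold with probability at least $1-\rho-o(1)$:*

1. *$\|\beta_n-\beta_0\|\le\epsilon$ for all $n\le N$.*
2. *At least $(2(m-1)-o(1))\ln N/\ln\ln N$ steps are active.*

**Proof.** Use the stream above. The expected number of phases without messages is $o(R)$, so the second event has probability $1-o(1)$ by Markov's inequality.

For $n\le n'$ we have $\operatorname{Cov}(\beta_n,\beta_{n'})=\sigma^2P_{n'}$. The Gaussian process $\beta_n-\beta_0$ therefore has independent centered increments. By Kolmogorov's inequality, the first event fails with probability at most $\sigma^2\operatorname{tr}(P_0-P_N)/\epsilon^2\le\rho$. $\square$

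### 5.3 Messages

**Theorem 4.** *Let $m,k\ge2$, $D\ge1$ and $k\rho\ge300$. For every deterministic monitor there is a $(\rho,D)$-design on which, with $\beta^*=0$ and Gaussian noise, the expected number of messages is*

$$\Omega\!\left(k^2\rho+\frac{kD}{\ln(2+D/(k\rho))}\right),$$

*with an absolute constant.*

**Proof.** Let $b_0=2\sigma^2/(\rho\epsilon^2)$ and $A_0=b_0\operatorname{diag}(1,m-1,\dots,m-1)$, so that $\sigma^2\operatorname{tr}P_0/\epsilon^2=\rho$. It suffices to prove each term separately.

*The second term.* Set

$$R=\left\lfloor\frac{D}{500\ln(2+D/(k\rho))}\right\rfloor,\qquad g=\frac{300R}{k\rho}.$$

If $R=0$, the second term is $O(k^2\rho)$, so assume $R\ge1$. Then $g\le R$ and $g\le D/(k\rho)$. Use $R$ aligned phases on coordinate 2, with independent uniform tilts in $\{-1,1\}$. By Lemma 3, the log-determinant grows by at most $\ln2+D/500\le D$.

Fix the history before a phase. Call a node *quiet* if, for each of the two tilts, its input is silent with probability at least $0.9$. A standard Gaussian exceeds $1$ with probability greater than $0.15$. Hence, for either tilt, a quiet node has a silent input with $Y_j\ge\sigma/\sqrt w$ and another with $Y_j\le-\sigma/\sqrt w$.

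We claim that in every execution, fewer than $k/4$ quiet nodes are uninvolved. Otherwise choose a set $J$ of $\lceil k/4\rceil\le k/2$ such nodes, and reverse their tilts. Give them silent inputs with $Y_j\ge\sigma/\sqrt w$ in one hybrid, and with $Y_j\le-\sigma/\sqrt w$ in another. By Lemma 4, the coordinator gives the same estimate on both.

At most half of the tilts were reversed. The factor $\alpha_j-\frac g{1+g}\bar\alpha$ in (6) is therefore at least $1$ in absolute value on $J$, and it is the same for all $j\in J$. The first coefficients of the two models differ by at least

$$\frac k4\cdot\frac{2\sigma}{\sqrt w}\cdot\frac{w\zeta}{3b_0}=\frac\sigma6\sqrt{\frac{kg}{b_0R}}=\frac{\sqrt{150}}6\,\epsilon>2\epsilon.$$

This contradicts correctness and proves the claim.

If more than $k/2$ nodes are quiet, the claim shows that more than $k/4$ nodes are involved. Otherwise at least $k/2$ nodes are not quiet, and each of them is involved with probability at least $1/20$. A message involves at most two nodes. In both cases the phase costs at least $k/80$ messages in expectation. Summing over the phases and fixing the tilts gives a design of cost at least $kR/80$.

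*The first term.* Use $R=\lfloor k\rho/150\rfloor$ phases, in each of which every node receives one observation with feature $\sqrt{b_0/(kR)}\,\mathbf e_1$. Then $A_{11}\le2b_0$ throughout, and the log-determinant grows by $\ln2\le D$.

Call a node quiet if its input is silent with probability at least $0.9$. It then has silent responses both above $\sigma$ and below $-\sigma$. Switching between these at $\lceil k/4\rceil$ nodes changes the first coefficient by at least

$$\frac k4\cdot2\sigma\cdot\frac{\sqrt{b_0/(kR)}}{2b_0}=\frac\epsilon4\sqrt{\frac{k\rho}{2R}}>2\epsilon.$$

The same argument again gives $k/80$ messages per phase, for a total of $\Omega(k^2\rho)$. $\square$

### 5.4 Known Features

Sometimes all features are known beforehand, as in the traffic experiment of [5]. In the worst case this knowledge saves at most a factor of two.

**Proposition 1.** *In the setting of Theorem 3, there is a bounded design with the following property. For every deterministic monitor, even one that knows this design, some $\beta^*$ forces at least $(m-1-o(1))\ln N/\ln\ln N$ active steps in expectation.*

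**Proof.** Modify the proof of Theorem 3 as follows. Take $g=\ln N$, so that $R=(m-1+o(1))\ln N/\ln\ln N$ and $g/R\to\infty$. Use the fixed tilts $(1,-1,0,\dots,0)$, and replace $\zeta$ by $\sqrt{b_0/(gaR)}$. The design is again bounded. Identities (6) and (7) hold for any $g$ and $\zeta$, and (7) now gives $b\le2b_0$ throughout.

Draw two independent versions of a phase. Compare the first with the hybrid that takes node 1's input from the second. Both follow the known design. Except with probability $\eta$, their first coefficients differ by at least

$$\frac{w\zeta}{2b_0}\cdot\frac{\eta\sigma}{\sqrt a}=\frac{\eta\sigma}{2k}\sqrt{\frac g{b_0R}}.$$

This exceeds $2\epsilon$ for a suitable $\eta=o(1)$. By Lemma 4, $\pi^2\le\eta$. Averaging over $\beta^*$ completes the proof. $\square$

## 6. CONCLUSIONS

Over an infinite window with a fixed true model, a least squares monitor can synchronize asymptotically less often than once per doubling of the data. With at least two nodes and two features, it cannot always fall silent. For bounded features the worst-case rate is $2(m-1)\ln N/\ln\ln N$. It is attained by the architecture of DILSQ, with one convex safe zone per node and a full sync on each violation, once the constraint is replaced by $\varphi_j\le1/k$.

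The $o(1)$ terms decay very slowly, so Theorem 2 is the more informative bound at practical stream lengths. We have not optimized its constant or run experiments. Three questions remain open: the tight non-asymptotic bound when $k\rho$ is small, the optimal message count for randomized monitors, and the rate when features depend on past responses.

## APPENDIX

## A. PROOF OF LEMMA 2

We use two standard facts. The first is Doob's inequality: a square-integrable vector martingale satisfies $\mathbb E\max_{t\le n}\|M_t\|^2\le4\,\mathbb E\|M_n\|^2$. The second is that

$$0\preceq B\preceq C,\ \ C\succ0\quad\Longrightarrow\quad BC^{-1}B\preceq B, \tag{$*$}$$

which holds because the eigenvalues of $C^{-1/2}BC^{-1/2}$ lie in $[0,1]$.

Write $\tilde\beta_n=\beta_n-\beta^*$. Since $A_n\tilde\beta_n=\sum_{i\le n}x_i\xi_i$, assumption (1) gives, at every deterministic time $n$,

$$\mathbb E\big[(A_n\tilde\beta_n)(A_n\tilde\beta_n)^T\big]\preceq\sigma^2A_n. \tag{8}$$

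Sync times depend on the noise, so (8) does not apply to them. We therefore divide time into deterministic epochs and bound the estimation error uniformly within each.

### A.1 Epochs

Put

$$G=e^d,\qquad L=\frac{\epsilon^2}{k\sigma^2d^3G^2}.$$

Partition $[t_0,t_1]$ greedily. An epoch that starts at $p$ ends at the largest $q\le t_1$ for which

$$\ln\frac{\det A_q}{\det A_p}\le d\qquad\text{and}\qquad \operatorname{tr}(P_p-P_q)\le L.$$

The next epoch starts at $q+1$. Between consecutive starting times, either the log-determinant grows by more than $d$ or the trace falls by more than $L$. The number of epochs is thus at most

$$1+\frac{D'}d+\frac{\operatorname{tr}P_{t_0}}L=1+\frac{D'}d+k\rho'd^3e^{2d}.$$

Fix an epoch $[p,q]$. Consider the rounds that start in it, cutting the last one off at $q$. Let $\Phi$ be the sum, over these rounds and all nodes, of the node's maximum load in the round. Every sync in the epoch except the first completes one of these rounds. By (4), the epoch has at most $1+\Phi/\theta$ syncs. It remains to show that

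$$\mathbb E\Phi\le264/d. \tag{9}$$

Below, sums over $i$ range over $p<i\le q$ and maxima over $t$ range over $p\le t\le q$, unless stated otherwise.

### A.2 The Features

Let $\mu_1,\dots,\mu_m\ge1$ be the eigenvalues of $P_pA_q$. Their product is at most $G$. Hence

$$\sum_ix_i^TP_px_i=\sum_l(\mu_l-1)\le G,\qquad \operatorname{tr}\big((P_p-P_q)A_p\big)=\sum_l\Big(1-\frac1{\mu_l}\Big)\le d. \tag{10}$$

The matrix determinant lemma gives $x_i^TP_ix_i=1-\det A_{i-1}/\det A_i\le\ln(\det A_i/\det A_{i-1})$. Therefore

$$\sum_ix_i^TP_ix_i\le d. \tag{11}$$

Next we show that

$$\sum_i\max_t\|P_tx_i\|^2\le4GL. \tag{12}$$

The identity

$$P_p-P_q-P_q(A_q-A_p)P_q=(P_p-P_q)A_p(P_p-P_q)\succeq0$$

implies $\sum_i\|P_qx_i\|^2\le\operatorname{tr}(P_p-P_q)\le L$. Also $0\preceq P_t-P_q\preceq LI$, so $(*)$ gives

$$\|(P_t-P_q)x_i\|^2\le L\,x_i^T(P_t-P_q)x_i\le L\,x_i^TP_px_i.$$

By (10), the left side of (12) is at most $2L+2GL\le4GL$.

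### A.3 The Error of the Reference Model

Define $Z=\sum_i\max_t(x_i^T\tilde\beta_t)^2$. We claim that

$$\mathbb EZ\le22\sigma^2Gd. \tag{13}$$

With $M_t=\sum_{p<i\le t}x_i\xi_i$, we have

$$\tilde\beta_t-\tilde\beta_p=P_tM_t-(P_p-P_t)A_p\tilde\beta_p.$$

Use $A_p\preceq A_t$ on the first term, and $(*)$ with $C=P_p$ on the second. This gives

$$\|\tilde\beta_t-\tilde\beta_p\|_{A_p}^2\le2\|M_t\|_{P_t}^2+2\|A_p\tilde\beta_p\|_{P_p-P_q}^2.$$

By (8) and (10), the last squared norm has expectation at most $\sigma^2d$.

For the other term, set $B_n=P_n-P_{n+1}$ for $p\le n<q$, and $B_q=P_q$. These matrices are positive semidefinite, and $P_t=\sum_{n=t}^qB_n$. By Doob's inequality and (11),

$$\mathbb E\max_t\|M_t\|_{P_t}^2\le\sum_{n=p}^q\mathbb E\max_{p\le t\le n}\|M_t\|_{B_n}^2\le4\sigma^2\sum_ix_i^TP_ix_i\le4\sigma^2d.$$

Thus $\mathbb E\max_t\|\tilde\beta_t-\tilde\beta_p\|_{A_p}^2\le10\sigma^2d$. By Cauchy–Schwarz and (10),

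$$Z\le2\sum_i(x_i^T\tilde\beta_p)^2+2G\max_t\|\tilde\beta_t-\tilde\beta_p\|_{A_p}^2.$$

Using (8) and (10) once more, $\mathbb EZ\le2\sigma^2G+20\sigma^2Gd$. This proves (13).

### A.4 The Total Load

Write $\sum_{s,j}$ for a sum over the rounds counted in $\Phi$, indexed by their starting times $s$, and over the nodes. Maxima inside such a sum are taken within the round. Each observation belongs to at most one pair $(s,j)$. So (12) gives, for every outcome of the noise,

$$\sum_{s,j}\max\operatorname{tr}(P_s\Delta^jP_s)\le4GL. \tag{14}$$

For the same reason, the quantities $Z_{s,j}=\max\tilde\beta_s^T\Delta^j\tilde\beta_s$ satisfy $\sum_{s,j}Z_{s,j}\le Z$.

Within a round, $r^j=M^j-\Delta^j\tilde\beta_s$, where $M^j$ is the sum of $x_i\xi_i$ over the node's observations since $s$. By Cauchy–Schwarz and (14),

$$\|P_sr^j\|^2\le2\|P_sM^j\|^2+8GL\,Z_{s,j}. \tag{15}$$

By $(A_s/k+\Delta^j)^{-1}\preceq kP_p$ and $(*)$,

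$$(r^j)^T\Big(\frac{A_s}k+\Delta^j\Big)^{-1}r^j\le2k\|M^j\|_{P_p}^2+2Z_{s,j}. \tag{16}$$

The round containing observation $i$, and its starting time, are determined before $\xi_i$ is revealed. Fix $l$ and $j$, and consider the $l$-th round that starts in the epoch. The process $P_sM^j$, taken to be zero before this round and constant after it, is therefore a martingale. The same holds for $P_p^{1/2}M^j$. Apply Doob's inequality to each, and sum over $l$ and $j$. With (12) and (10), this yields

$$\mathbb E\sum_{s,j}\max\|P_sM^j\|^2\le4\sigma^2\sum_i\max_t\|P_tx_i\|^2\le16\sigma^2GL,$$

$$\mathbb E\sum_{s,j}\max\|M^j\|_{P_p}^2\le4\sigma^2\sum_ix_i^TP_px_i\le4\sigma^2G.$$

Substituting these estimates and (13)–(16) into (2),

$$\mathbb E\Phi\le\frac k{\epsilon^2}\big(32\sigma^2GL+176\sigma^2G^2Ld\big)+\frac{4hGL}{\epsilon^2}+\frac{8k\sigma^2G+44\sigma^2Gd}{h}.$$

With $h=k\sigma^2d^2G$ and the chosen $L$, the right side equals

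$$\frac{32}{d^3G}+\frac{176}{d^2}+\frac4d+\frac8{d^2}+\frac{44}{kd}\le\frac{264}d.$$

This proves (9), and with it Lemma 2. $\square$
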